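# Fastest Distributed Consensus on Star-Mesh Hybrid Networks with Unequal Sets or Unequal Stars

Claude

*Autonomous unpublished manuscript*

*Abstract*—Jafarizadeh and Jamalipour solved the Fastest Distributed Consensus (FDC) problem for identical stars of paths whose hubs form a complete multipartite graph with equal parts. This paper extends their solution in two directions.

First, the parts, called sets, may have any sizes of at least two, and each set may have its own arbitrary rooted graph in place of the star. The hubs within a set may also be linked, by a vertex-transitive graph or by any graph with no component containing more than half of them. The problem then splits into one problem per set, coupled by a single scalar, and there are optimal core weights of product form. For trees, each of these problems is a cubic equation.

Second, the stars within a set may differ, provided that the sets are identical, have no internal links, and contain each type of star at least twice. We solve this case for two or three sets and, for trees satisfying an explicit inequality, for any number of sets.

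## I. INTRODUCTION

In distributed averaging, each sensor repeatedly replaces its value by a weighted combination of its own value and those of its neighbors. Xiao and Boyd [1] showed that the fastest symmetric weights solve a semidefinite program (SDP). Analytical solutions are known for particular topologies.

Our starting point is the Star-Mesh Hybrid network with K-partite core (SMHK), solved by Jafarizadeh and Jamalipour [2]. It has $n$ sets of $k$ hubs. Hubs in different sets are adjacent, and every hub carries $L$ paths of $m$ nodes. All hubs are equivalent, so there is only one core weight to find.

The same authors treated complete cored stars [3], stars with paths of different lengths [4], and the interior edges of five kinds of branches [5]. For the related Markov chain problem, Boyd, Diaconis, Parrilo and Xiao [6] block-diagonalized the transition matrix of a complete multipartite graph without branches. Jafarizadeh [7] reduced clique lifted graphs to their base graphs, using weights of product form whose factors are the prescribed stationary probabilities.

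Here we allow inequivalent hubs in the multipartite core, so the core weights differ and must be optimized together with the branch weights.

- Theorem 1 covers sets of different sizes, each at least two, with one arbitrary branch type per set. It allows a large class of links inside the sets.
- Theorem 2 covers identical sets that contain different branches, each at least twice. It is exact for $n\le3$, and for larger $n$ when the branches are trees satisfying a stated condition.

To our knowledge, neither solution was known. As a consequence, the SMHK network is the unique fastest one in a natural family of networks with unequal sets.

Our lower bounds use pairs of test functions with equal squared differences along edges. These are the dual constraints of [2], and reading them as graph embeddings follows Göring, Helmberg and Reiss [8]. Branches are eliminated by the usual Schur complement idea.

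Section II fixes notation. Section III states the results and Section IV proves them. Section V gives examples, and Section VI lists what remains open.

## II. PRELIMINARIES

### A. Distributed Consensus

Give the edges of a connected graph real weights $w_{uv}$ of either sign. The Laplacian $\mathcal L$ is defined by $f^T\mathcal Lf=\sum_{\{u,v\}}w_{uv}(f_u-f_v)^2$, and the weight matrix is $W=I-\mathcal L$. The FDC problem [1] is to minimize the norm of $W$ on $\mathbf 1^\perp$, called the Second Largest Eigenvalue Modulus (*SLEM*). We write $s^*$ for the minimum.

Throughout, $0<s<1$, $a=1-s$ and $b=1+s$. We call $s$ *attainable* if some weights have *SLEM* at most $s$, that is,

$$f^T\mathcal Lf\ge a\|f\|^2\ \text{ for } f\perp\mathbf 1,\qquad f^T\mathcal Lf\le b\|f\|^2\ \text{ for all } f. \tag{1}$$

By summing over coordinates, (1) also applies to vector-valued $f$.

### B. Symmetry of Graphs

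Conditions (1) are convex in the weights and invariant under automorphisms. They are therefore preserved when the weights are averaged over a group of automorphisms [6].

### C. Semidefinite Programming

We use strong duality in the following form [9]. If an SDP is strictly feasible and has a finite optimal value, then its dual attains the same value.

## III. MAIN RESULTS

### A. Branches and Meshes

A *star-mesh network* has $n\ge2$ disjoint sets of hubs, and any two hubs in different sets are adjacent. The graph on the hubs of one set is the *mesh* of that set. Each hub is the root $o$ of its own connected graph, its *branch*, which may consist of the root alone. Different branches are disjoint. In the SMHK network, meshes have no edges and branches are stars of paths.

For a branch $B$, let $\mathcal K_B(s)$ be the set of pairs $(x,y)$ for which some weights on $B$ satisfy

$$a\|\phi\|^2-x\phi_o^2\ \le\ \phi^T\mathcal L_B\phi\ \le\ b\|\phi\|^2-y\phi_o^2\qquad\text{for all }\phi. \tag{2}$$

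This region depends only on $B$ and $s$. For a tree it is determined by one number. Working up from the leaves, define

$$H_v=\sum_{c\text{ child of }v}h_c,\qquad h_c=\frac{ab+2sH_c}{2s-4H_c}, \tag{3}$$

with $h_c=\infty$ if $H_c\ge s/2$. We call $H=H_o$ the *load* of the tree.

For a star of $L\ge1$ paths with $m$ nodes each, put $s=\cos\theta$. The tangent addition formula turns (3) into $H=\frac L2\sin\theta\tan m\theta$ when $m\theta<\pi/2$, and $H=\infty$ otherwise.

**Lemma 1.** *For a tree $B$, we have $(x,y)\in\mathcal K_B(s)$ if and only if $H<\infty$ and*

$$(x-a)p^2+(b-y)q^2\ge H(p+q)^2\qquad\text{for all real }p,q. \tag{4}$$

*For finite $H$, condition (4) holds exactly when $x\ge a+H(1+t)$ and $y\le b-H(1+1/t)$ for some $t>0$. Put $t_o=t$, and $t_v=(a+2H_v)/(b-2H_v)$ for $v\ne o$. Then (2) holds with the weights*

$$\frac1{w_{vc}}=\frac{a+2H_c}{ab+2sH_c}+\frac{t_v}{h_c(1+t_v)},\qquad c\text{ a child of }v. \tag{5}$$

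A mesh $G$ with $k\ge2$ hubs has *defect* $\beta\in[0,1]$ if both of the following hold.

- **(M1)** Some Laplacian $\mathcal L_G$ has all its eigenvalues on $\mathbf 1^\perp$ in $[1-\beta,1]$.
- **(M2)** There are vectors $\xi_v,\zeta_v$ with $\sum_v\xi_v=0$, $\|\xi_v\|^2=1$ and $\|\zeta_v\|^2=1-\beta$, such that $\|\xi_u-\xi_v\|=\|\zeta_u-\zeta_v\|$ on every edge.

**Lemma 2.** *If no component of $G$ has more than $k/2$ hubs, then $G$ has defect $1$. This includes the edgeless mesh.*

*If $G$ is connected and vertex-transitive, it has defect $1-\gamma$. Here $\gamma$ is the largest number such that some Laplacian of $G$ has its spectrum on $\mathbf 1^\perp$ in $[\gamma,1]$.*

If $G$ is also edge-transitive, averaging shows that $\gamma=\lambda_2/\lambda_{\max}$ for the unweighted Laplacian. In particular, a complete mesh has defect $0$.

### B. Unequal Sets

Suppose that set $i$ has $k_i\ge2$ hubs, a mesh $G_i$ of defect $\beta_i$, and a copy of a branch $B_i$ at each hub. For $T>0$ define

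$$\eta_i(s,T)=\max\Big\{y:\Big(y-\frac{\beta_ik_iy^2}{T},\,y\Big)\in\mathcal K_{B_i}(s)\Big\},\qquad F(s,T)=\sum_{i=1}^nk_i\eta_i(s,T)-T.$$

The maximum of an empty set is $-\infty$. Each $\eta_i$ is the value of a convex program on a single branch.

**Theorem 1.** *For such a network, the following are equivalent.*

1. *$s$ is attainable.*
2. *There are $y_i>0$ such that $(x_i,y_i)\in\mathcal K_{B_i}(s)$ for all $i$, where $T=\sum_ik_iy_i$ and $x_i=y_i-\beta_ik_iy_i^2/T$.*
3. *$F(s,T)\ge0$ for some $T>0$.*

*Given the numbers in statement 2, the following weights attain $s$:*

- *every edge between sets $i$ and $j$ has weight $y_iy_j/T$;*
- *mesh $i$ has Laplacian $(k_iy_i^2/T)\mathcal L_{G_i}$, with $\mathcal L_{G_i}$ as in (M1);*
- *every copy of $B_i$ has weights satisfying (2) for $(x_i,y_i)$.*

For trees, the optimum is given by two equations in two unknowns, whatever the size of the network.

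**Corollary 1.** *Suppose that every $B_i$ is a tree with at least one edge and load $H_i=H_i(s)$, and that every $\beta_i>0$. Let $y_i$ be the largest root below $b-H_i$ of the cubic*

$$\Big(y-\frac{\beta_ik_iy^2}T-a-H_i\Big)(b-H_i-y)=H_i^2, \tag{6}$$

*and put $\varepsilon_i=k_iy_i/T$ and $t_i=H_i/(b-H_i-y_i)$. Then $s=s^*$ if and only if the loads are finite and, for some $T>0$, these roots exist and satisfy*

$$\sum_i\varepsilon_i=1,\qquad \sum_i\frac{\beta_i\varepsilon_i^2}{t_i^2-1+2\beta_i\varepsilon_i}=1. \tag{7}$$

*Optimal weights are then given by Theorem 1 and (5), with $t=t_i$ in $B_i$.*

**Corollary 2.** *Suppose that the meshes are edgeless and that each of the $k_i\ge2$ hubs of set $i$ carries $L_i\ge0$ paths of $m$ nodes. Assume $\bar L=\sum k_iL_i/\sum k_i>0$, and let $\bar\theta$ be the unique root in $(0,\pi/(2m))$ of*

$$2\big((2n-1)\cos\theta-1\big)=\bar L\big(\sqrt n+\sqrt{n-1}\big)^2\sin\theta\tan m\theta. \tag{8}$$

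*Then $s^*\ge\cos\bar\theta$, with equality if and only if all $k_i$ are equal and all $L_i$ are equal.*

The equality case is the network of [2].

### C. Unequal Stars within a Set

Now suppose that the meshes are edgeless and the $n$ sets are identical. For $j=1,\dots,r$, each set has $k_j\ge2$ hubs carrying a branch $B_j$. Define

$$\psi_j(s)=\max\Big\{e-\frac{e^2}{(n-1)(y-x)}:\ (x,y)\in\mathcal K_{B_j}(s),\ x<y,\ e\ge x\Big\}. \tag{9}$$

**Theorem 2.** *For such a network, every attainable $s$ satisfies*

$$\sum_jk_j\psi_j(s)\ge0. \tag{10}$$

*Conversely, (10) implies that $s$ is attainable in each of these cases:*

- *(i) $n\le3$, with arbitrary branches;*
- *(ii) all $B_j$ are trees, and $(n-2)(s-2H_j(s))\le1$ for all $j$.*

*In both cases, equality in (10) implies $s=s^*$.*

*To obtain the weights, number the hubs in the same way in every set. Let $(x_v,y_v,e_v)$ maximize (9) for the type of hub $v$, and let $S=\sum_ve_v$, summed over one set. Join hub $v$ of one set to hub $u$ of another with weight*

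$$w_{vu}=\frac{e_ve_u}{(n-1)S}-\frac{e_v-x_v}{n}\,\delta_{vu}, \tag{11}$$

*and give the branch at $v$ weights satisfying (2) for $(x_v,y_v)$.*

For a tree of finite load $H$, put $\rho=s-2H$. If $n\rho\ge1$, then $\psi=(n-1)\rho/2$. Otherwise (9) is a maximization over one variable $t>0$, with $e=x=a+H(1+t)$ and $y=b-H(1+1/t)>x$.

## IV. PROOF OF THE MAIN RESULTS

### A. Attaching Branches to a Core

The following properties come directly from (2).

- **(K1)** $\mathcal K_B(s)$ is convex. It is also closed, because (2) bounds the weights when $(x,y)$ is bounded.
- **(K2)** Its points satisfy $x\ge a|B|>0$ and $y\le b|B|$, as one sees from $\phi=\mathbf 1$.
- **(K3)** Raising $x$ or lowering $y$ keeps a point in $\mathcal K_B(s)$.
- **(K4)** If $(x,y)\in\mathcal K_B(s)$ and $0<\tau<1-s$, then $(x-\tau,y+\tau)\in\mathcal K_B(s+\tau)$. This holds because $\phi_o^2\le\|\phi\|^2$.

By (K1) and (K2), the maxima defining $\eta_i$ and $\psi_j$ are attained whenever their constraint sets are nonempty. For $\psi_j$, note that the objective tends to $-\infty$ as $y-x\to0$ or $e\to\infty$.

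**Lemma 3.** *Suppose that the branch at each hub $v$ satisfies (2) with $(x_v,y_v)$. Put $X=\operatorname{diag}(x_v)$ and $Y=\operatorname{diag}(y_v)$, and let $C$ be the Laplacian of the edges between hubs. If $C\preceq Y$, and $z^TCz\ge z^TXz$ on a hyperplane, then (1) holds.*

*Proof.* Let $z$ be the restriction of $f$ to the hubs. Summing (2) over the branches gives

$$a\|f\|^2+z^T(C-X)z\le f^T\mathcal Lf\le b\|f\|^2+z^T(C-Y)z.$$

Thus $\mathcal L\preceq bI$. By the Courant–Fischer theorem, at most one eigenvalue of $\mathcal L$ is below $a$. That eigenvalue is $0$, with eigenvector $\mathbf 1$. ∎

### B. Proof of Lemma 1

For finite $H$, condition (4) says that $x-a-H$ and $b-H-y$ are nonnegative with product at least $H^2$. This gives the description in terms of $t$.

*Necessity.* Call $(f,g)$ *matched* if $f$ and $g$ have equal squared differences on every edge. Let $\Phi_v(p,q)$ be the supremum of $\sum_u(af_u^2-bg_u^2)$, where $u$ runs over the proper descendants of $v$. The supremum is taken over matched pairs on the subtree at $v$ with $f_v=p$ and $g_v=q$. Replacing $g$ by $-g$ shows that $\Phi_v$ is even in $q$.

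We claim that $\Phi_v(p,q)\ge H_v\sigma^2$ whenever $\sigma=p+q\ne0$. This is clear at a leaf. For a child $c$ of $v$ and any $\mu\ne0$, set

$$f_c=\frac{\mu+\sigma}2,\qquad g_c=-\frac{\mu-\sigma}2.$$

Then $f_c-p=q-g_c$, so the pair is matched on the edge $vc$. By induction, $\Phi_c(f_c,g_c)=\Phi_c(f_c,-g_c)\ge H_c\mu^2$. The subtree at $c$ therefore contributes at least

$$af_c^2-bg_c^2+H_c\mu^2=-\Big(\frac s2-H_c\Big)\mu^2+\mu\sigma-\frac s2\sigma^2.$$

The supremum over $\mu\ne0$ is $h_c\sigma^2$, including when $h_c=\infty$. Different children are treated independently, which proves the claim.

A matched pair satisfies $f^T\mathcal L_Bf=g^T\mathcal L_Bg$ for all real weights. Apply the left side of (2) to $f$ and the right side to $g$. This gives $(x-a)p^2+(b-y)q^2\ge\Phi_o(p,q)$. Hence $H$ is finite and (4) holds, by continuity also when $p+q=0$.

*Sufficiency.* Put $x_v=a+H_v(1+t_v)$ and $y_v=b-H_v(1+1/t_v)$. For $c\ne o$,

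$$x_c=\frac{ab+2sH_c}{b-2H_c}>0,\qquad y_c=\frac{ab+2sH_c}{a+2H_c}>0,\qquad \frac1{x_c}-\frac1{y_c}=\frac1{h_c}.$$

So the weights (5) satisfy

$$\frac1{w_{vc}}=\frac1{y_c}+\frac1{h_c(1+1/t_v)},\qquad \frac1{x_c}=\frac1{w_{vc}}+\frac1{h_c(1+t_v)}.$$

The Cauchy–Schwarz inequality now gives

$$x_c\phi_c^2-h_c(1+t_v)\phi_v^2\le w_{vc}(\phi_c-\phi_v)^2\le y_c\phi_c^2+h_c(1+1/t_v)\phi_v^2.$$

Summing over the edges yields (2) for $(x_o,y_o)$, and hence for $(x,y)$. ∎

### C. Proof of Lemma 2

In the first case take $\mathcal L_G=0$ and $\zeta=0$. No component size exceeds the sum of the others, so these sizes are the side lengths of a closed, possibly degenerate, plane polygon. On each component, let $\xi_v$ be the unit vector along the corresponding side. Then (M1) and (M2) hold with $\beta=1$.

In the second case, $\gamma\in(0,1]$ is the value of the SDP that maximizes $\gamma'$ subject to $\gamma'I\preceq\mathcal L_G\preceq I$ on $\mathbf 1^\perp$. The maximum is attained by compactness, which gives (M1).

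This SDP is strictly feasible at $\mathcal L_G=0$, $\gamma'=-1$. Duality gives $U,V\succeq0$ with $U\mathbf 1=V\mathbf 1=0$, $\operatorname{tr}U=1$, $\operatorname{tr}V=\gamma$, and

$$U_{uu}-2U_{uv}+U_{vv}=V_{uu}-2V_{uv}+V_{vv}\qquad\text{on every edge}.$$

After averaging over the automorphism group, both matrices have constant diagonal. Vectors with Gram matrices $kU$ and $kV$ then satisfy (M2). ∎

### D. Proof of Theorem 1

*1 implies 2.* Take any weights satisfying (1). Let $\bar{\mathcal L}_i$ be the average of the Laplacians of the $k_i$ copies of $B_i$. Let $\Lambda$ be the $n\times n$ Laplacian whose weight on $\{i,j\}$ is the total weight between sets $i$ and $j$. Put

$$d_i=\frac{\Lambda_{ii}}{k_i},\qquad y_i=\inf_{\phi_o=1}\phi^T(bI-\bar{\mathcal L}_i)\phi.$$

We apply (1) to three kinds of test function.

First, let $f$ equal $z_i\phi^{(i)}$ on every branch of set $i$, where $\phi^{(i)}_o=1$. Mesh edges contribute nothing. The upper bound in (1) gives

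$$z^T\Lambda z\le\sum_ik_iy_iz_i^2\qquad\text{for all }z\in\mathbb R^n. \tag{12}$$

In particular $y_i\ge d_i$, so $y_i$ is finite.

For the other two tests, fix $i$ and take $\xi,\zeta$ from (M2) for $G_i$. Define $R_i$ by

$$k_iR_i=\sum_{\{u,v\}\in G_i}w_{uv}\|\xi_u-\xi_v\|^2=\sum_{\{u,v\}\in G_i}w_{uv}\|\zeta_u-\zeta_v\|^2.$$

Second, let $f$ equal $\xi_v\phi$ on the branch at each hub $v$ of set $i$, and zero elsewhere. Every coordinate of $f$ is orthogonal to $\mathbf 1$. Since the $\xi_v$ are unit vectors, the lower bound in (1), divided by $k_i$, reads

$$\phi^T\bar{\mathcal L}_i\phi+(d_i+R_i)\phi_o^2\ge a\|\phi\|^2.$$

The definition of $y_i$ gives the right side of (2) for $\bar{\mathcal L}_i$, by continuity also when $\phi_o=0$. Hence $(d_i+R_i,y_i)\in\mathcal K_{B_i}(s)$.

Third, use $\zeta_v\phi$ in place of $\xi_v\phi$, with $\phi_o=1$. The upper bound in (1) gives

$$(1-\beta_i)\big(\phi^T\bar{\mathcal L}_i\phi+d_i\big)+R_i\le(1-\beta_i)\,b\|\phi\|^2.$$

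Optimizing over $\phi$ yields $R_i\le(1-\beta_i)(y_i-d_i)$, that is,

$$d_i+R_i\le y_i-\beta_i(y_i-d_i). \tag{13}$$

The left side is positive by (K2), and $y_i\ge d_i$. So $y_i>0$ and $T=\sum_ik_iy_i>0$.

Finally, put $z_j=\delta_{ij}-k_iy_i/T$ in (12). Since $\Lambda\mathbf 1=0$, this gives $k_id_i\le k_iy_i-k_i^2y_i^2/T$. Substituting into (13),

$$d_i+R_i\le y_i-\frac{\beta_ik_iy_i^2}T=x_i.$$

Statement 2 follows from (K3).

*2 implies 1.* Use the stated weights. Split the space of vectors on the hubs into the vectors constant on each set and, for each $i$, the zero-sum vectors supported on set $i$. These subspaces are mutually orthogonal and invariant under $C$, $X$ and $Y$.

On the zero-sum vectors of set $i$, the matrix $C$ acts as

$$\Big(y_i-\frac{k_iy_i^2}T\Big)I+\frac{k_iy_i^2}T\mathcal L_{G_i}.$$

By (M1), its spectrum there lies in $[x_i,y_i]$. On a vector with value $z_i$ on set $i$, the quadratic form of $C$ is

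$$\sum_ik_iy_iz_i^2-\frac1T\Big(\sum_ik_iy_iz_i\Big)^2.$$

Thus $C\preceq Y$. Since $x_i\le y_i$, we also have $z^TCz\ge z^TXz$ on the hyperplane $\mathbf 1^TYz=0$. Lemma 3 applies.

*2 is equivalent to 3.* Statement 2 gives $\eta_i(s,T)\ge y_i$, so $F(s,T)\ge0$. Conversely, if $F(s,T)\ge0$, take $y_i=\eta_i(s,T)$, which is positive by (K2). Replacing $T$ by $\sum_ik_iy_i\ge T$ does not decrease any $x_i$, so (K3) gives statement 2. ∎

### E. Proof of the Corollaries

*Corollary 1.* By Lemma 1, $\eta_i$ is the largest $y<b-H_i$ at which

$$Q_i(y,T)=y-\frac{\beta_ik_iy^2}T-a-H_i-\frac{H_i^2}{b-H_i-y}$$

is nonnegative. Since $Q_i\to-\infty$ as $y$ increases to $b-H_i$, this is the root $y_i$ of (6).

The function $Q_i$ is jointly concave and is nondecreasing in $T$. Hence $\eta_i$ is concave and nondecreasing in $T$. By (K3) and (K4), it is strictly increasing in $s$ wherever it is finite.

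At $y_i$ we have

$$\Delta_i:=-\partial_yQ_i=t_i^2-1+2\beta_i\varepsilon_i\ge0,\qquad k_i\,\partial_TQ_i=\beta_i\varepsilon_i^2>0.$$

If $\Delta_i>0$, the implicit function theorem gives $k_i\partial_T\eta_i=\beta_i\varepsilon_i^2/\Delta_i$. So (7) says that $F=0$ and $\partial_TF=0$.

Suppose that (7) holds. Then $s$ is attainable, and $\max_TF(s,T)=0$ by concavity. If some $s'<s$ were attainable, strict monotonicity in $s$ would give $F(s,T')>0$ for some $T'$. Hence $s=s^*$.

Conversely, the network is connected and not complete, so $0<s^*<1$. Choose $T$ with $F(s^*,T)\ge0$.

Suppose that $F(s^*,T_0)>0$ for some $T_0$. Keep the corresponding $y_i$ fixed and increase $T_0$ slightly. All $Q_i$ become positive, while $\sum k_iy_i>T_0$ still holds. The loads are finite and continuous near $s^*$, so these strict inequalities persist for some $s<s^*$. This contradicts Theorem 1. Therefore $F(s^*,T)=0$, and $T$ maximizes $F(s^*,\cdot)$.

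If some $\Delta_i$ vanished, then $Q_i(y_i+\lambda\tau,T+\tau)>0$ for every fixed $\lambda$ and all small $\tau>0$. The right derivative of $\eta_i$ would be $+\infty$, which contradicts the maximality of $T$. So all $\Delta_i>0$, and (7) holds. ∎

*Corollary 2.* On $(0,\pi/(2m))$, the left side of (8) decreases from a positive value and the right side increases from $0$ to $\infty$. So $\bar\theta$ exists and is unique.

Apply Theorem 1 at $s=s^*=\cos\theta$, with $\beta_i=1$ and $\varepsilon_i=k_iy_i/T$. Then

$$\sum_ik_ix_i=T\Big(1-\sum_i\varepsilon_i^2\Big)\le\frac{n-1}n\,T. \tag{14}$$

With $p=\sqrt n$ and $q=\sqrt{n-1}$, inequality (4) becomes

$$nx_i-(n-1)y_i+(2n-1)s-1\ge H_i(p+q)^2. \tag{15}$$

Average (15) with weights $k_i$ and use (14). This gives $(2n-1)s-1\ge\bar H(p+q)^2$, where $\bar H=\frac{\bar L}2\sin\theta\tan m\theta$. The loads are finite, so $m\theta<\pi/2$, and therefore $\theta\le\bar\theta$.

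Equality forces $\varepsilon_i=1/n$ and equality in every (15). Then $nx_i=(n-1)y_i$, so all $H_i$, and hence all $L_i$, are equal. Moreover, $(p,q)$ is a null vector of the nonnegative form given by (4). This gives $b-y_i=\bar H(p+q)/q$. So all $y_i$ are equal, and hence all $k_i$ are equal.

Conversely, let the $k_i$ be equal and the $L_i$ be equal. At $s=\cos\bar\theta$, take $x=a+H(1+q/p)$ and $y=b-H(1+p/q)$. Equation (8) says that $nx=(n-1)y$, which is statement 2 of Theorem 1. ∎

### F. Proof of Theorem 2

Suppose that the weights between any two sets are given by one symmetric matrix $A=(w_{vu})$. Put $d=(n-1)A\mathbf 1$ and $D=\operatorname{diag}(d)$. The core Laplacian then acts as

$$M_0=D-(n-1)A\ \text{ on vectors }\mathbf 1\otimes z,\qquad M_1=D+A\ \text{ on vectors }c\otimes z\text{ with }c\perp\mathbf 1.$$

In this subsection, all diagonal matrices are indexed by the hubs of one set.

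*Necessity.* By Section II-B, we may assume that the weights are invariant under permuting the sets, and under permuting hubs of one type within a set. They then have the form above. Let $\mathcal L_v$ be the Laplacian of the branch at $v$, and define

$$x_v=\sup_{\phi_o=1}\phi^T(aI-\mathcal L_v)\phi,\qquad y_v=\inf_{\phi_o=1}\phi^T(bI-\mathcal L_v)\phi.$$

Apply (1) to the function equal to $\phi$ on the branch at $v$, to $-\phi$ on another branch of the same type in the same set, and to zero elsewhere. This gives $x_v\le d_v\le y_v$. Both numbers are therefore finite, and $(x_v,y_v)$ satisfies (2).

Next apply (1) to the function equal to $z_v\phi^{(v)}$ on the branches of the first set, to $-z_v\phi^{(v)}$ on those of the second, and to zero elsewhere. Optimizing over the $\phi^{(v)}$ with $\phi^{(v)}_o=1$ gives $X\preceq M_1\preceq Y$.

Put $N=(n-1)(M_1-X)$ and $\Theta=(n-1)(Y-X)$. Then $0\preceq N\preceq\Theta$ and, entrywise,

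$$e:=N\mathbf 1=nd-(n-1)x\ge x>0.$$

If $\Theta_{vv}=0$, row $v$ of $N$ would vanish, contradicting $e_v>0$. So $\Theta\succ0$. The spectrum of $\Theta^{-1/2}N\Theta^{-1/2}$ lies in $[0,1]$, which gives $N\Theta^{-1}N\preceq N$. Evaluating at $\mathbf 1$,

$$\sum_v\frac{e_v^2}{(n-1)(y_v-x_v)}\le\sum_ve_v. \tag{16}$$

This implies (10).

*The maximizers satisfy $e\le y$.* At a maximizer of (9),

$$e=\max\{x,\ (n-1)(y-x)/2\}.$$

Since $0<x<y$, we have $e\le y$ whenever $e=x$ or $n\le3$.

Suppose instead that the branch is a tree and $e>x$. Near $(x,y)$, the maximum over $e$ equals $(n-1)(y-x)/4$. So $(x,y)$ is a local, and hence global, maximizer of $y-x$ on the convex set $\mathcal K_B(s)$. By Lemma 1, it is the point with $t=1$, namely $(1-\rho,1+\rho)$ with $\rho=s-2H$. Then $e=(n-1)\rho$, and $e\le y$ is exactly the inequality in (ii).

This also proves the formula stated after Theorem 2. If $n\rho\ge1$, the point just found is feasible and maximizes (9) even without the constraint $e\ge x$. Otherwise every maximizer has $e=x$. It lies on the curve parametrized by $t$, because lowering $x$ or raising $y$ at fixed $e$ increases the objective.

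*Sufficiency.* Take maximizers of (9). They satisfy $x_v\le e_v\le y_v$, and (10) gives (16). Put $E=\operatorname{diag}(e)$. The weights (11) give $D=(E+(n-1)X)/n$, and therefore

$$M_0=E-\frac{ee^T}S,\qquad M_1=X+\frac{ee^T}{(n-1)S}.$$

By (16) and the Cauchy–Schwarz inequality, $X\preceq M_1\preceq Y$. Also $M_0\preceq E\preceq Y$, and $z^TM_0z\ge z^TXz$ when $e^Tz=0$. Lemma 3 applies, with the hyperplane orthogonal to $\mathbf 1\otimes e$.

Finally, (K4) shows that each $\psi_j$ is strictly increasing wherever it is finite. If equality holds in (10), no smaller value of $s$ satisfies (10), so $s=s^*$. ∎

## V. NUMERICAL RESULTS

The values in this section are rounded illustrations and are not used in the proofs. The table applies Corollaries 1 and 2 to networks with three sets, nine hubs and eighteen leaves ($m=1$).

| Set sizes | Leaves per hub | Meshes | $s^*$ |
|---|---|---|---|
| 3, 3, 3 | 2, 2, 2 | edgeless | 0.8494 |
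| 2, 2, 5 | 2, 2, 2 | edgeless | 0.8698 |
| 3, 3, 3 | 1, 2, 3 | edgeless | 0.8830 |
| 2, 2, 5 | 2, 2, 2 | ring on the largest set | 0.8475 |

The first row is an SMHK network. The next two show the loss caused by unequal set sizes and by unequal loads. In the last row the ring has defect $(\sqrt5-1)/2$, and its five edges more than recover the loss in the second row.

It was observed in [2] that the *SLEM* does not depend on $k$. Statement 2 of Theorem 1 gives the general form of this fact: for fixed branches and defects, only the ratios of the $k_i$ matter.

For Theorem 2, take three sets, each containing two hubs with no leaves and two hubs with four leaves. Then $s^*\approx0.9050$, compared with $0.8494$ when every hub has two leaves. Formula (11) puts a negative weight, about $-0.26$, on the edges between corresponding leafless hubs.

## VI. CONCLUSION

We have solved the FDC problem on star-mesh networks whose sets differ in size, branch and mesh. Each set must have at least two hubs, one branch type, and a mesh that has a defect. We have also solved it for identical edgeless sets containing several repeated branch types, when $n\le3$ or when the branches are trees satisfying the load condition of Theorem 2.

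The results do not cover sets with a single hub, or networks in which both kinds of inequality occur together. For $n\ge4$ without the load condition, (10) is proved only to be necessary.
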